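\documentclass[a4paper]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Var}{{\rm Var}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newtheorem{conjec}{Conjecture}

\begin{document}
\title[Friedgut's theorem at second order]{Friedgut's theorem at second order: narrow decision lists on the uniform discrete cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On the cube $\{-1,1\}^n$ with the uniform measure, Friedgut's theorem approximates a Boolean function of total influence $K$ by a function of $m$ coordinates, with error $O(K/\log m)$. We prove that a decision list of width $m$ achieves error $O\big(K(\log\log m/\log m)^2\big)$. For a fixed error, width $\exp(O(\sqrt K\log K))$ is therefore enough, and an example shows that width $\exp(\Omega(\sqrt K))$ is needed for errors below $1/8$. Neither monotonicity nor symmetry is assumed. The proof uses a Taylor expansion of unbounded order, interrupted by a restriction each time a derivative acquires an influential coordinate. It also applies to bounded functions. As an application, every polynomial of degree $d$ and variance $\sigma$ that maps the cube into $[-1,1]$ has a coordinate of $L^2$ influence at least $(\sigma/2d)^{O(\sqrt d)}$. For inverse polynomial variance, this is a subexponential bound towards the Aaronson--Ambainis conjecture.
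\end{abstract}

\maketitle

\section{Introduction}

A central theme in the analysis of Boolean functions is that small influences force a simple structure (see \cite{Odo} for background). We work on $C_n=\{-1,1\}^n$ with the uniform probability measure $\mu$, and write $[n]=\{1,\ldots,n\}$. A function is Boolean if it takes its values in $\{0,1\}$. The letters $C$ and $c$ denote positive numerical constants, not always the same, and $\log$ is the natural logarithm.

\begin{defn}
For $f:C_n\to\R$ and $i\in[n]$, set
\[
\partial_if(x)=\tfrac12\big(f(x^{i\to1})-f(x^{i\to-1})\big),
\]
where $x^{i\to\pm1}$ is $x$ with its $i$-th coordinate set to $\pm1$. The influence of $i$ is $I_i(f)=2\|\partial_if\|_1$, and the total influence is $I(f)=\sum_iI_i(f)$.
\end{defn}

For Boolean $f$, the number $I_i(f)$ is the probability that flipping $x_i$ changes $f(x)$. The basic structure theorem is the following one \cite{Fri}.

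\begin{thm}[Friedgut]\label{thm.friedgut}
For every Boolean $f$ and every integer $m\geq2$, there is a Boolean function $h$ of at most $m$ coordinates such that
\begin{equation}\label{eq.friedgut}
\mu(f\neq h)\leq C\,\frac{I(f)}{\log m}.
\end{equation}
\end{thm}

The logarithm in \eqref{eq.friedgut} is the one found in the Kahn--Kalai--Linial theorem \cite{KKL} and in Talagrand's $L^1$--$L^2$ inequality \cite{Tal}. The Tribes function of Ben-Or and Linial shows that it cannot be improved. In particular, Theorem \ref{thm.friedgut} says nothing once $I(f)$ is much larger than $\log n$.

Tanguy \cite{Tan} obtained a second logarithm by differentiating twice. He proved a Talagrand inequality at second order, and deduced that a balanced Boolean function has either a coordinate of unusually large influence or a pair of coordinates of influence at least $c(\log n/n)^2$. This was developed further in \cite{Ole,Prz,HL}. In these results, the extra logarithms are paid for by influences of higher order. It is natural to ask what a squared logarithm can say about the total influence itself.

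For graph properties, the answer is the Friedgut--Kalai conjecture \cite{FK}, raised as a possible application in \cite{Tan}. It was approached in \cite{BK,KKLMS} and proved in \cite{OAI}. Without symmetry, Kelman, Kindler, Lifshitz, Minzer and Safra \cite{KKLMS} showed that the spectrum of a balanced function of total influence $K$ is concentrated on $\exp(O(K\log K))$ characters. We look instead for an approximation in which few coordinates are relevant at a typical point. These coordinates have to vary with the point, as they do for Tribes.

\begin{defn}
A subcube of codimension $k$ is a subset of $C_n$ obtained by fixing $k$ coordinates.
\begin{enumerate}
\item A subcube sum of width $m$ and mass $M$ is a finite sum $g=\sum_jc_j1_{B_j}$, where $|c_j|\leq1$, each $B_j$ is a subcube of codimension at most $m$, and $\sum_j\mu(B_j)\leq M$.
\item A decision list of width $m$ is a sequence of subcubes $B_1,\ldots,B_N=C_n$ of codimension at most $m$, each labelled $0$ or $1$. Its value at $x$ is the label of the first subcube containing $x$.
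\end{enumerate}
\end{defn}

The mass bounds the average number of terms that do not vanish at a point. Tribes depends on all its $n$ coordinates, but it is a decision list of width $O(\log n)$.

Approximations of this kind go back to Hatami's pseudo-juntas \cite{Hat}. Following the proof of Friedgut's DNF conjecture by Liu and Meng \cite{LM}, Filmus and Minzer \cite{FM} showed that, under any biased product measure, a Boolean function of total influence $K$ is $\varepsilon$-close to a decision list of width $2^{O(K/\varepsilon)}$. For the uniform measure this is the width given by Theorem \ref{thm.friedgut}, and we know of no better earlier bound. Our main result squares the logarithm in \eqref{eq.friedgut}, up to iterated logarithms.

\begin{thm}\label{thm.main}
There are numerical constants $C$ and $m_0$ such that, for every $n$, every $f:C_n\to\{0,1\}$ and every integer $m\geq m_0$, the following holds.
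\begin{enumerate}
\item There is a subcube sum $g$ of width $m$ and mass $m\int f\,d\mu$ with
\[
\|f-g\|_2^2\leq C\,I(f)\Big(\frac{\log\log m}{\log m}\Big)^2.
\]
\item There is a decision list $h$ of width $m$ with
\[
\mu(f\neq h)\leq C\,I(f)\Big(\frac{\log\log m}{\log m}\Big)^2.
\]
\end{enumerate}
\end{thm}

\begin{rem}
\begin{enumerate}
\item If $I(f)\leq K$, with $K\geq2$, and $0<\varepsilon<1$, then $f$ is $\varepsilon$-close to a decision list of width
\[
\exp\big(C\sqrt{K/\varepsilon}\,\log(K/\varepsilon)\big).
\]
\item If $I(f)\leq(\log n)^{2-\delta}$ for a fixed $\delta>0$, then $f$ is $o(1)$-close to a decision list of width $n^{o(1)}$. Such a list has at most $2^{n^{o(1)}}$ distinct subcubes, so it is computed by a depth three circuit of size $2^{n^{o(1)}}$. At depth two, O'Donnell and Wimmer \cite{OW} showed that size $2^{\Omega(n/\log n)}$ may be needed even when $I(f)=O(\log n)$.
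\end{enumerate}
\end{rem}

The power $2$ of $\log m$ is optimal, even for monotone functions.

\begin{prop}\label{prop.optimal}
For every integer $b\geq1$, there is a monotone Boolean function $f$ with $I(f)\leq4b^2$ such that $\mu(f\neq h)\geq1/8$ for every decision list $h$ of width at most $2^b/6$.
\end{prop}

A first consequence is an alternative like the one in \cite{Tan}, with the squared logarithm now attached to ordinary influences. We write $\E_Bf$ for the mean of $f$ on a subcube $B$.

\begin{cor}\label{cor.alternative}
Let $f$ be Boolean and let $m\geq m_0$ be an integer. Either some subcube $B$ of codimension at most $m$ satisfies
\[
\Big|\E_Bf-\int f\,d\mu\Big|\geq\frac1{4m},
\]
or
\[
I(f)\geq c\,\Var(f)\Big(\frac{\log m}{\log\log m}\Big)^2.
\]
\end{cor}

Theorem \ref{thm.main} comes from an inequality for bounded functions, Theorem \ref{thm.functional} below, which has a second application. Aaronson and Ambainis \cite{AA} conjectured that a polynomial $f:C_n\to[-1,1]$ of degree $d$ has a coordinate with $\|\partial_if\|_2^2\geq(\Var(f)/2d)^C$. The best general bound known to us is $\Var(f)^Ce^{-Cd}$, which comes from the work of Dinur, Friedgut, Kindler and O'Donnell \cite{DFKO}.

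\begin{thm}\label{thm.poly}
Let $f:C_n\to[-1,1]$ have degree at most $d$, with $d\geq1$. Then
\begin{equation}\label{eq.poly}
\max_{i\in[n]}\|\partial_if\|_2^2\geq\Big(\frac{\Var(f)}{2d}\Big)^{C\sqrt d}.
\end{equation}
Moreover, for every $0<\varepsilon<1$, there is a decision tree $T$ with real values at the leaves and depth at most $(2d/\varepsilon)^{C\sqrt d}$ such that $\|f-T\|_2^2\leq\varepsilon$.
\end{thm}

When the variance is at least a fixed negative power of $d$, this replaces $e^{-O(d)}$ by $e^{-O(\sqrt d\log d)}$. It does not prove the conjecture.

Let us describe the method. As in \cite{Tan}, we differentiate $f$ repeatedly, but here the order is unbounded. Whenever a derivative has a coordinate carrying more than a fraction $e^{-\lambda}$ of its squared norm, we fix that coordinate. All differentiations then take place in directions of small weight, and each of them creates $\lambda$ units of entropy per unit of energy spent. The logarithmic Sobolev inequality limits this entropy. It follows that almost all the energy has gone after only a proportion $O(\log\lambda/\lambda)$ of the coordinates has been used for differentiation. This gives a first factor $\lambda$, up to logarithms. Hypercontractivity, applied to what is left, gives the second.

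Section \ref{two} introduces these expansions and an entropy bound at second order. Section \ref{three} contains the proofs of Theorem \ref{thm.main}, Corollary \ref{cor.alternative} and Proposition \ref{prop.optimal}. Bounded polynomials are treated in Section \ref{four}, and Section \ref{five} lists some open questions.

\section{Framework and tools}\label{two}

\subsection{Semigroup and functional inequalities}
The facts of this subsection can be found in \cite{Odo}. On every cube, integrals and norms refer to the uniform probability measure. Let $\chi_S=\prod_{i\in S}x_i$, write $f=\sum_S\hat f(S)\chi_S$, and set $\partial_{ij}=\partial_i\partial_j$. The energies of first and second order are
\begin{align*}
\cE(f)&=\sum_i\|\partial_if\|_2^2=\sum_S|S|\hat f(S)^2,\\
\cE_2(f)&=\sum_{i\neq j}\|\partial_{ij}f\|_2^2=\sum_S|S|(|S|-1)\hat f(S)^2,
\end{align*}
where pairs are ordered. If $|f|\leq1$, then
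\begin{equation}\label{eq.poincare}
\Var(f)\leq\cE(f)\leq I(f)/2.
\end{equation}
The Bonami--Beckner semigroup $Q_sf=\sum_Se^{-s|S|}\hat f(S)\chi_S$ is Markovian, contracts $L^1$, and satisfies $\partial_iQ_s=e^{-s}Q_s\partial_i$.

Put $\eta(u)=u\log(1/u)$, with $\eta(0)=0$. This function is concave, and nonnegative on $[0,1]$.

\begin{thm}[Bonami, Gross]
If $u:C_n\to\R$ has degree at most $d$, then
\begin{equation}\label{eq.bonami}
\|u\|_4\leq3^{d/2}\|u\|_2.
\end{equation}
Every $f:C_n\to\R$ satisfies the logarithmic Sobolev inequality
\begin{equation}\label{eq.lsi}
\eta\big(\|f\|_2^2\big)\leq\int\eta(f^2)\,d\mu+2\cE(f).
\end{equation}
\end{thm}

\subsection{Adaptive expansions}
A \emph{cell} $v$ consists of a partition $[n]=Z_v\cup A_v\cup U_v$, a point $z_v\in\{-1,1\}^{Z_v}$ and a subset $S_v\subset A_v$. The coordinates of $U_v$ are called \emph{free}. Set
\[
B_v=\{x\in C_n:\ x_{Z_v}=z_v\},\qquad\omega_v=\mu(B_v).
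\]
To a function $h$ on $C_n$ we associate the function of the free coordinates
\[
h_v(x_{U_v})=\int h(z_v,x_{A_v},x_{U_v})\,\chi_{S_v}(x_{A_v})\,d\mu(x_{A_v}).
\]
In words, $h_v$ is the derivative of $h$ in the directions of $S_v$, restricted to $B_v$ and averaged over $A_v\setminus S_v$. Note that $\|h_v\|_\infty\leq\|h\|_\infty$, and that $\partial_ih_v=(\partial_ih)_v$ for $i\in U_v$.

A cell can be split at a free coordinate $i$ in two ways.
\begin{itemize}
\item A \emph{query} moves $i$ to $Z_v$, with its two possible values. The two children have measure $\omega_v/2$ and carry the two restrictions of $h_v$.
\item A \emph{differentiation} moves $i$ to $A_v$, and either adds it to $S_v$ or does not. The two children have measure $\omega_v$ and carry $\partial_ih_v$ and $\int h_v\,d\mu(x_i)$.
\end{itemize}

\begin{defn}
An expansion $\cP$ is a family of cells obtained by successive splittings from the cell whose coordinates are all free. It is based on $R\subset[n]$ if $A_v\subset R$ for all $v\in\cP$.
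\end{defn}

The map $h\mapsto1_{B_v}\chi_{S_v}h_v$ is the orthogonal projection onto the space of functions $1_{B_v}\chi_{S_v}\psi(x_{U_v})$. For both kinds of splitting, this space is the orthogonal sum of the spaces of the two children. Hence every expansion gives an orthogonal decomposition
\begin{equation}\label{eq.parseval}
h=\sum_{v\in\cP}1_{B_v}\chi_{S_v}h_v,\qquad\|h\|_2^2=\sum_{v\in\cP}\omega_v\|h_v\|_2^2.
\end{equation}

We shall compare an expansion based on $R$ with the partial Fourier expansion
\[
h=\sum_{T\subset R}h^{R,T}\chi_T,
\]
where the coefficients $h^{R,T}$ are functions of the coordinates outside $R$. Set $\|h\|_R=\sum_{T\subset R}\|h^{R,T}\|_1$. For a fixed function $f:C_n\to[-1,1]$, define also
\[
H(R)=\sum_{T\subset R}\int\eta\big((f^{R,T})^2\big)\,d\mu.
\]
All the terms are nonnegative, and $H(\emptyset)=\int\eta(f^2)\,d\mu$.

\begin{lem}\label{lem.transfer}
Let $\cP$ be based on $R$. Then, for every function $h$,
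\begin{equation}\label{eq.transfer1}
\sum_{v\in\cP}\omega_v\|h_v\|_1\leq\|h\|_R,
\end{equation}
and
\begin{equation}\label{eq.transfer2}
\sum_{v\in\cP}\omega_v\int\eta(f_v^2)\,d\mu\leq H(R).
\end{equation}
\end{lem}

\begin{proof}
We allow $h$ to be complex valued. By the triangle inequality, it suffices to prove \eqref{eq.transfer1} when $h=h^{R,T}\chi_T$ for a single $T$. In this case $h_v=0$ unless $S_v=T\cap A_v$, and then $\omega_v\|h_v\|_1=\int_{B_v}|h|\,d\mu$. By induction on the splittings, the subcubes $B_v$ with $S_v=T\cap A_v$ partition $C_n$. This proves \eqref{eq.transfer1}.

The linear map $(h^{R,T})_T\mapsto(h_v)_v$ is thus a contraction between the $L^1$ spaces of two finite measure spaces. By \eqref{eq.parseval}, it is an isometry between their $L^2$ spaces. The Riesz--Thorin theorem gives
\[
\sum_{v\in\cP}\omega_v\|f_v\|_p^p\leq\sum_{T\subset R}\|f^{R,T}\|_p^p\qquad\text{for }1\leq p\leq2,
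\]
with equality at $p=2$. Taking the left derivative at $p=2$, as in Hirschman's proof of the entropic uncertainty principle \cite{Hir}, we obtain \eqref{eq.transfer2}.
\end{proof}

\subsection{An entropy bound at second order}
The next proposition controls $H(R)$ by first and second derivatives in the directions of $R$. It is a variant of the entropy estimate of \cite{KKLMS}, and the use of repeated random partitions comes from \cite{BK,KKLMS}. We give a direct proof from \eqref{eq.lsi}, in the spirit of \cite{FS}. Entropies of partial Fourier expansions also appear in \cite{Han}.

\begin{prop}\label{prop.entropy}
For every $f:C_n\to[-1,1]$, every $R\subset[n]$ and every integer $r\geq0$,
\begin{multline*}
H(R)\leq H(\emptyset)+\sum_{i\in R}\Big(\int\eta\big((\partial_if)^2\big)\,d\mu+(2r+3)\|\partial_if\|_2^2\Big)\\
+2^{1-r}\sum_{\substack{i,j\in R\\ i\neq j}}\|\partial_{ij}f\|_2^2.
\end{multline*}
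\end{prop}

\begin{proof}
We begin with $r=0$. Every term is an average, over the coordinates outside $R$, of the same term for the restricted function. We may therefore suppose that $R=[n]$ and that $a=\|f\|_2^2>0$. Put $q_i=\|\partial_if\|_2^2$.

A random set with law $\hat f(S)^2/a$ contains $i$ with probability $q_i/a$. Since Shannon entropy is subadditive and $a\leq1$,
\begin{align*}
H(R)&\leq\eta(a)+\sum_i\Big(q_i\log\frac a{q_i}+(a-q_i)\log\frac a{a-q_i}\Big)\\
&\leq\eta(a)+\sum_i\big(\eta(q_i)+q_i\big).
\end{align*}
Applying \eqref{eq.lsi} to $f$ and to each $\partial_if$ proves the case $r=0$.

Next we show that, for disjoint sets $R_1$ and $R_2$,
\begin{equation}\label{eq.subadditive}
H(R_1\cup R_2)+H(\emptyset)\leq H(R_1)+H(R_2)+2\sum_{i\in R_1\cup R_2}\|\partial_if\|_2^2.
\end{equation}
As before, we may suppose that $R_1\cup R_2=[n]$ and $a>0$. The intersection of the same random set with $R_1$ equals $T$ with probability $\|f^{R_1,T}\|_2^2/a$, and similarly for $R_2$. Subadditivity now reads
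\[
H(R_1\cup R_2)+\eta(a)\leq\sum_{T\subset R_1}\eta\big(\|f^{R_1,T}\|_2^2\big)+\sum_{T\subset R_2}\eta\big(\|f^{R_2,T}\|_2^2\big).
\]
Jensen's inequality gives $\eta(a)\geq H(\emptyset)$. By \eqref{eq.lsi}, the first sum on the right is at most
\[
H(R_1)+2\sum_{T\subset R_1}\cE(f^{R_1,T})=H(R_1)+2\sum_{i\in R_2}\|\partial_if\|_2^2.
\]
The second sum is treated in the same way, and \eqref{eq.subadditive} follows.

Finally, give the elements of $R$ independent uniform labels in $\{0,1\}^r$, and let $R_w$ be the set of those with label $w$. Using \eqref{eq.subadditive} at each of the $r$ levels of this dyadic partition, we get
\[
H(R)-H(\emptyset)\leq\sum_w\big(H(R_w)-H(\emptyset)\big)+2r\sum_{i\in R}\|\partial_if\|_2^2.
\]
Apply the case $r=0$ to each $R_w$ and average over the labels. Two distinct coordinates have the same label with probability $2^{-r}$, which gives the result.
\end{proof}

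\section{Proof of Theorem \ref{thm.main}}\label{three}

We first establish the following inequality for bounded functions.

\begin{thm}\label{thm.functional}
There are numerical constants $C$ and $m_1$ with the following property. Let $f:C_n\to[-1,1]$, let $m\geq m_1$ be an integer, and set $L=\log m$. There is a subcube sum $g$ of width $m$ and mass $m\|f\|_2^2$ such that
\begin{multline}\label{eq.functional}
\|f-g\|_2^2\leq C\bigg(\frac{\log L}{L^2}\sum_{i=1}^n\int(\partial_if)^2\log\frac L{(\partial_if)^2}\,d\mu\\
+\frac{\cE_2(f)}{L^4}+\frac1L\int\eta(f^2)\,d\mu+\frac{I(f)}{m^{1/16}}\bigg).
\end{multline}
\end{thm}

Fix $f:C_n\to[-1,1]$ and an integer $\lambda\geq2$. We call an expansion $\cP$ \emph{regular} if
\begin{equation}\label{eq.regular}
\|\partial_if_v\|_2^2\leq e^{-\lambda}\|f_v\|_2^2\qquad\text{for all }v\in\cP\text{ and }i\in U_v.
\end{equation}
We attach to an expansion its energy, its entropy, its depth and its variance:
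\begin{align*}
E(\cP)&=\sum_{v\in\cP}\omega_v\,\cE(f_v),&
\Gamma(\cP)&=\sum_{v\in\cP}\omega_v\,\eta\big(\|f_v\|_2^2\big),\\
D(\cP)&=\sum_{v\in\cP}\omega_v\|f_v\|_2^2\big(|Z_v|+|S_v|\big),&
V(\cP)&=\sum_{v\in\cP}\omega_v\Var(f_v).
\end{align*}
The argument is driven by the potential $\Phi=\Gamma-2E$. If $\cP$ is based on $R$, then
\begin{equation}\label{eq.sandwich}
-2E(\cP)\leq\Phi(\cP)\leq H(R).
\end{equation}
The lower bound holds because $\Gamma\geq0$. The upper bound follows from \eqref{eq.lsi}, applied to each $f_v$, and from \eqref{eq.transfer2}.

\subsection{Decay of the energy}

\begin{lem}\label{lem.step}
Split a cell $v$ at a free coordinate $i$, and put $a=\|f_v\|_2^2$ and $q=\|\partial_if_v\|_2^2$. Then $E$ decreases by exactly $\omega_vq$. Moreover:
\begin{enumerate}
\item a query does not decrease $\Phi$, and increases $D$ by $\omega_va$;
\item if $q\leq e^{-\lambda}a$, a differentiation increases $\Phi$ by at least $\lambda\omega_vq$, and increases $D$ by $\omega_vq$.
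\end{enumerate}
\end{lem}

\begin{proof}
By orthogonality, both splittings share the quantity $\omega_v\|f_v\|_2^2$ between the two children. The same is true of $\omega_v\|\partial_jf_v\|_2^2$ for every free $j\neq i$. The statements on $E$ and $D$ follow.

For a query, let $\psi(1)$ and $\psi(-1)$ be the $L^2$ norms of the two restrictions of $f_v$. Then $\|\psi\|_2^2=a$, and the triangle inequality gives $\cE(\psi)\leq q$. By \eqref{eq.lsi} in dimension one, $\Gamma$ decreases by at most $2\omega_vq$. So $\Phi$ does not decrease.

For a differentiation, $\Gamma$ increases by
\[
\omega_v\big(\eta(q)+\eta(a-q)-\eta(a)\big).
\]
This is zero if $q=0$. Otherwise it is at least $\omega_vq\log(a/q)\geq\lambda\omega_vq$.
\end{proof}

Set
\[
\mathcal H_\lambda=\int\eta(f^2)\,d\mu+\frac{\log\lambda}{\lambda}\sum_{i=1}^n\int(\partial_if)^2\log\frac\lambda{(\partial_if)^2}\,d\mu+\frac{\cE_2(f)}{\lambda^3}.
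\]

\begin{prop}\label{prop.decay}
There are a set $R\subset[n]$ and a regular expansion $\cP$ based on $R$ such that
\[
E(\cP)+H(R)\leq C\mathcal H_\lambda\qquad\text{and}\qquad D(\cP)\leq e^\lambda\cE(f).
\]
\end{prop}

\begin{proof}
Any expansion can be \emph{regularized}: as long as some pair $(v,i)$ violates \eqref{eq.regular}, query the first such pair in a fixed order. The procedure stops, since children have fewer free coordinates than their parent.

Let $k=\lceil\log_2\lambda\rceil$. Let $i_1,\ldots,i_{4nk}$ be independent and uniform in $\{1,\ldots,\lambda n\}$, and let $R$ be the set of those that belong to $[n]$. Thus
\begin{equation}\label{eq.density}
\p(i\in R)\leq4k/\lambda\qquad\text{for every }i\in[n].
\end{equation}
Let $\cP_0$ be the regularization of the trivial expansion. To pass from $\cP_{t-1}$ to $\cP_t$, differentiate at $i_t$ every cell in which $i_t$ is free, and then regularize. If $i_t>n$, nothing happens. Every $\cP_t$ is regular, is based on $R$, and depends only on $i_1,\ldots,i_t$.

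By Lemma \ref{lem.step}, each splitting that we perform increases $D$ by at most $e^\lambda$ times the decrease of $E$. Hence $D(\cP_t)\leq e^\lambda\cE(f)$ for all $t$.

The same lemma and the regularity of $\cP_{t-1}$ give
\[
\Phi(\cP_t)-\Phi(\cP_{t-1})\geq\lambda\sum_{v\in\cP_{t-1}:\ i_t\in U_v}\omega_v\|\partial_{i_t}f_v\|_2^2.
\]
Since $i_t$ is independent of $\cP_{t-1}$, we deduce that
\begin{equation}\label{eq.drift}
\E\,\Phi(\cP_t)-\E\,\Phi(\cP_{t-1})\geq\frac1n\,\E\,E(\cP_{t-1}).
\end{equation}

Put $e_j=\E\,E(\cP_{4nj})$ and $\overline H=\E\,H(R)$. Sum \eqref{eq.drift} over $4nj<t\leq4n(j+1)$. The energy is nonincreasing, so \eqref{eq.sandwich} yields
\[
4e_{j+1}\leq\overline H+2e_j\qquad\text{for }0\leq j<k.
\]
As $e_0\leq\cE(f)$, it follows that
\[
e_k\leq2^{-k}\cE(f)+\frac{\overline H}2\leq\frac{\cE(f)}\lambda+\frac{\overline H}2.
\]

Now use Proposition \ref{prop.entropy} with $r=3k$, together with \eqref{eq.density}:
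\[
\overline H\leq H(\emptyset)+\frac{4k}\lambda\sum_{i=1}^n\Big(\int\eta\big((\partial_if)^2\big)\,d\mu+(6k+3)\|\partial_if\|_2^2\Big)+\frac{2\cE_2(f)}{\lambda^3}.
\]
Both $\overline H$ and $\cE(f)/\lambda$ are therefore at most $C\mathcal H_\lambda$. So the mean of $E(\cP_{4nk})+H(R)$ is at most $C\mathcal H_\lambda$, and some outcome has the required properties.
\end{proof}

\subsection{The variance inside the cells}
We now gain the second factor $\lambda$, by the hypercontractive argument of \cite{KKL,Fri}. This argument needs an $L^1$ bound on the derivatives of the functions $f_v$. We obtain one after removing the small coefficients of $f$ on $R$.

\begin{prop}\label{prop.variance}
If $\cP$ is regular and based on $R$, then
\[
V(\cP)\leq\frac{10E(\cP)+8H(R)}\lambda+6e^{-\lambda/8}I(f).
\]
\end{prop}

\begin{proof}
Let $\theta=\frac12e^{-\lambda/16}$. Let $\varphi$ be the continuous odd function that vanishes on $[0,\theta]$, is affine on $[\theta,2\theta]$, and is the identity on $[2\theta,\infty)$. It is $2$-Lipschitz, and
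\[
|\varphi(u)|\leq|u|,\qquad|u-\varphi(u)|\leq|u|\,1_{\{|u|<2\theta\}}.
\]
Define $h=\sum_{T\subset R}\varphi(f^{R,T})\chi_T$. Since $u^2\leq8\eta(u^2)/\lambda$ when $|u|<2\theta$, Parseval's identity in the coordinates of $R$ gives
\begin{equation}\label{eq.h2}
\|f-h\|_2^2\leq\frac{8H(R)}\lambda,\qquad\cE(h)\leq4\cE(f)\leq2I(f).
\end{equation}
We claim that also
\begin{equation}\label{eq.h1}
\sum_{i=1}^n\|\partial_ih\|_R\leq2\theta^{-2}I(f).
\end{equation}
Indeed, $\sum_T(f^{R,T})^2\leq1$ pointwise. So, at each point, $\varphi(f^{R,T})\neq0$ for at most $\theta^{-2}$ sets $T$. Write $\rho_i=\int|\partial_if|\,d\mu(x_R)$.

If $i\in R$, the nonzero coefficients of $\partial_ih$ are among the $\varphi(f^{R,T})$ with $i\in T$, and these are bounded by $\rho_i$ in absolute value. If $i\notin R$, the coefficients of $\partial_ih$ are the $\partial_i\big(\varphi(f^{R,T})\big)$. At each point at most $2\theta^{-2}$ of them are nonzero, and each is bounded by $2|\partial_if^{R,T}|\leq2\rho_i$. In both cases $\|\partial_ih\|_R\leq4\theta^{-2}\|\partial_if\|_1$, which proves \eqref{eq.h1}.

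For $v\in\cP$ and $i\in U_v$, set
\[
u_v=\sum_{1\leq|T|\leq\lambda/10}\widehat{f_v}(T)\chi_T,\qquad
u_{v,i}=\sum_{T\ni i,\ |T|\leq\lambda/10}\frac{\widehat{f_v}(T)}{|T|}\,\chi_{T\setminus\{i\}},
\]
where $T\subset U_v$. Let $W=\sum_v\omega_v\|u_v\|_2^2$. The Fourier weight of $f_v$ above level $\lambda/10$ is at most $10\cE(f_v)/\lambda$, so
\begin{equation}\label{eq.high}
V(\cP)\leq W+\frac{10E(\cP)}\lambda.
\end{equation}
By \eqref{eq.parseval} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq.W}
W=\sum_v\omega_v\langle u_v,f_v\rangle\leq\sqrt W\,\|f-h\|_2+\sum_v\omega_v\langle u_v,h_v\rangle.
\end{equation}

We have $\langle u_v,h_v\rangle=\sum_{i\in U_v}\langle u_{v,i},\partial_ih_v\rangle$. H\"older's inequality and \eqref{eq.bonami} give
\[
\langle u_{v,i},\partial_ih_v\rangle\leq\|u_{v,i}\|_4\|\partial_ih_v\|_{4/3}
\leq3^{\lambda/20}\|\partial_if_v\|_2\,\|\partial_ih_v\|_1^{1/2}\|\partial_ih_v\|_2^{1/2}.
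\]
In the next three sums, $v$ runs over $\cP$ and $i$ over $U_v$. By \eqref{eq.transfer1} and \eqref{eq.h1},
\[
\sum_{v,i}\omega_v\|\partial_ih_v\|_1\leq2\theta^{-2}I(f).
\]
By \eqref{eq.parseval} and \eqref{eq.h2},
\[
\sum_{v,i}\omega_v\|\partial_ih_v\|_2^2\leq\cE(h)\leq2I(f).
\]
By regularity, the bound $\|f_v\|_2\leq1$ and \eqref{eq.poincare},
\[
\sum_{v,i}\omega_v\|\partial_if_v\|_2^4\leq e^{-\lambda}\cE(f)\leq\tfrac12e^{-\lambda}I(f).
\]
We combine these by H\"older's inequality with exponents $2$, $4$ and $4$. Since $3^{1/20}\leq e^{1/16}$, we get
\[
\sum_v\omega_v\langle u_v,h_v\rangle\leq3^{\lambda/20}\sqrt2\,\theta^{-1}e^{-\lambda/4}I(f)\leq3e^{-\lambda/8}I(f).
\]
Inequality \eqref{eq.W} then gives $W\leq\|f-h\|_2^2+6e^{-\lambda/8}I(f)$. Together with \eqref{eq.h2} and \eqref{eq.high}, this is the statement.
\end{proof}

\subsection{Proof of Theorem \ref{thm.functional}}
Take $\lambda=\lfloor L/2\rfloor$, which is at least $2$ for $m_1$ large. Let $R$ and $\cP$ be given by Proposition \ref{prop.decay}, and put $c_v=\int f_v\,d\mu\in[-1,1]$. Call a cell \emph{good} if $|Z_v|+|S_v|\leq m$ and $c_v^2\geq1/m$, and define
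\[
g=\sum_{v\text{ good}}c_v1_{B_v}\chi_{S_v}.
\]
Each $1_{B_v}\chi_{S_v}$ is a signed sum of indicators of subcubes of codimension $|Z_v|+|S_v|$, and these subcubes partition $B_v$. Moreover,
\[
\sum_{v\text{ good}}\omega_v\leq m\sum_v\omega_vc_v^2\leq m\|f\|_2^2.
\]
So $g$ has the required width and mass. By \eqref{eq.parseval},
\[
\|f-g\|_2^2=V(\cP)+\sum_{v\text{ not good}}\omega_vc_v^2.
\]

In the last sum, the cells with $|Z_v|+|S_v|>m$ contribute at most $D(\cP)/m\leq\cE(f)/\sqrt m$. Those with $c_v^2\leq\Var(f_v)$ contribute at most $V(\cP)$. Any other cell that is not good satisfies $\|f_v\|_2^2\leq2c_v^2<2/m$, and hence
\[
c_v^2\leq\|f_v\|_2^2\leq\frac{\eta(\|f_v\|_2^2)}{\log(m/2)}.
\]
Since $\Gamma(\cP)\leq H(R)+2E(\cP)$ by \eqref{eq.sandwich}, we obtain
\[
\|f-g\|_2^2\leq2V(\cP)+\frac{\cE(f)}{\sqrt m}+\frac{H(R)+2E(\cP)}{\log(m/2)}.
\]
By Propositions \ref{prop.decay} and \ref{prop.variance} and by \eqref{eq.poincare}, the right-hand side is at most $C\mathcal H_\lambda/\lambda+Cm^{-1/16}I(f)$. This proves \eqref{eq.functional}.\qed

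\subsection{Boolean functions}
We now prove Theorem \ref{thm.main}. Let $f$ be Boolean and $m\geq m_1$. Set $s=L^{-2}$ and $F=Q_sf$. Then $0\leq F\leq1$, $I(F)\leq I(f)$ and $\|F\|_2^2\leq\int f\,d\mu$. The Fourier expansion gives
\[
\|f-F\|_2^2\leq s\,\cE(f),\qquad\cE_2(F)\leq\cE(f)/s.
\]
Since $\eta(u^2)\leq2u(1-u)$ on $[0,1]$ and $\int F\,d\mu=\|f\|_2^2$, we also have
\[
\int\eta(F^2)\,d\mu\leq2\big(\|f\|_2^2-\|F\|_2^2\big)\leq4s\,\cE(f).
\]
Finally, $u^2\log(L/u^2)\leq(1+\log L)|u|$ for $|u|\leq1$, so that
\[
\sum_{i=1}^n\int(\partial_iF)^2\log\frac L{(\partial_iF)^2}\,d\mu\leq(1+\log L)I(f).
\]
Apply Theorem \ref{thm.functional} to $F$ and use \eqref{eq.poincare}. The resulting subcube sum satisfies $\|f-g\|_2^2\leq CI(f)(\log L/L)^2$, which is assertion (1).

For assertion (2), we may replace $f$ by $1-f$ and so assume that $\alpha=\int f\,d\mu\leq1/2$. Then $\alpha\leq2\Var(f)\leq I(f)$. Let $g=\sum_jc_j1_{B_j}$ be given by (1), with $\ell=\lfloor m^{1/3}\rfloor$ in place of $m$. We choose $m_0$ so that $\ell\geq m_1$.

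List all sets $J$ of at most $\ell^2$ indices in order of decreasing cardinality, ending with the empty set. To $J$ we associate the subcube $\bigcap_{j\in J}B_j$, which is dropped if it is empty. Its label is $1$ if $\sum_{j\in J}c_j\geq1/2$, and $0$ otherwise. This defines a decision list $h$ of width $\ell^3\leq m$.

Let $J(x)=\{j:\ x\in B_j\}$. If $|J(x)|\leq\ell^2$, then the first subcube of the list that contains $x$ is the one associated with $J(x)$, and so $h(x)=1_{\{g(x)\geq1/2\}}$. The mean of $|J(x)|$ is at most $\ell\alpha$. By Markov's inequality,
\[
\mu(f\neq h)\leq4\|f-g\|_2^2+\frac\alpha\ell\leq C\,I(f)\Big(\frac{\log\log m}{\log m}\Big)^2.
\]
The proof of Theorem \ref{thm.main} is complete.\qed

\subsection{Proof of Corollary \ref{cor.alternative}}
Again we may assume that $\alpha=\int f\,d\mu\leq1/2$. Suppose that the lower bound on $I(f)$ fails, with $c$ small enough. Then $\Var(f)>0$, and Theorem \ref{thm.main} gives $g=\sum_jc_j1_{B_j}$, of width $m$ and mass $m\alpha$, with $\|f-g\|_2^2\leq\Var(f)/4$. By the Cauchy--Schwarz inequality,
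\[
\frac\alpha4\leq\frac{\Var(f)}2\leq\langle f-\alpha,g\rangle\leq m\alpha\,\max_j|\E_{B_j}f-\alpha|.
\]
One of the $B_j$ is therefore the required subcube.\qed

\subsection{Proof of Proposition \ref{prop.optimal}}
The example is a conjunction of independent Tribes functions, a read-once version of the construction of Ajtai and Linial \cite{AL}. Set
\[
t=b2^b,\qquad q=(1-2^{-b})^t\leq e^{-b},\qquad u=\lfloor1/q\rfloor\geq2^b.
\]
Divide $n=utb$ coordinates into $u$ blocks, each made of $t$ tribes of size $b$. A tribe is \emph{unanimous} if all its coordinates equal $1$. A block \emph{fails} if it has no unanimous tribe, which has probability $q$. Let $f(x)=1$ when no block fails, and $f(x)=0$ otherwise.

A coordinate can be pivotal only if the other coordinates of its tribe equal $1$ and no other tribe of its block is unanimous. Hence $I_i(f)\leq2^{2-b}q$, and $I(f)\leq4b^2uq\leq4b^2$.

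Let $\Omega_1$ be the event that no block fails, and $\Omega_0$ the event that exactly one does. Since $q\leq1/2$ and $1-q\leq uq\leq1$,
\[
\mu(\Omega_0)=uq(1-q)^{u-1}\geq(1-q)^u=\mu(\Omega_1)\geq\frac14.
\]

Take $X$ uniform in $\Omega_1$, and choose a block uniformly and independently. Let $\Sigma$ be the set of unanimous tribes of $X$ in that block. Obtain $Y$ from $X$ by giving each tribe of $\Sigma$ an independent uniform configuration that is not unanimous. Then $Y$ is uniform in $\Omega_0$ and determines the chosen block. Given this block, $Y$ is independent of $\Sigma$. Consequently, for every coordinate $i$,
\[
\p(X_i\neq Y_i\mid X)\leq\frac1u\leq2^{-b},\qquad
\p(X_i\neq Y_i\mid Y)\leq\frac{2^{-b}}{1-q}\leq2^{1-b}.
\]

Let $h$ be a decision list of width $m\leq2^b/6$, and let $B(x)$ be its first subcube containing $x$. Then
\[
\p\big(Y\notin B(X)\big)+\p\big(X\notin B(Y)\big)\leq3m2^{-b}\leq\frac12.
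\]
Outside these two events, $X$ and $Y$ stop at the same place in the list. So $h(X)=h(Y)$ with probability at least $1/2$, whereas $f(X)\neq f(Y)$ always. It follows that
\[
\mu(f\neq h\mid\Omega_1)+\mu(f\neq h\mid\Omega_0)\geq\frac12.
\]
The two events are disjoint, and thus $\mu(f\neq h)\geq1/8$.\qed

\section{Extension to bounded polynomials}\label{four}

Theorem \ref{thm.functional} produces subcubes on which the mean of a function is shifted. A bounded polynomial of low degree cannot have many such subcubes on disjoint sets of coordinates, and this forces an influential coordinate. The link between small sensitive blocks and the Aaronson--Ambainis conjecture is due to Lovett and Zhang \cite{LZ}.

\subsection{Disjoint blocks}
The first lemma is the classical symmetrization argument of \cite{NS}; see also \cite{FHKL}. The \emph{support} of a subcube is the set of coordinates that it fixes.

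\begin{lem}\label{lem.blocks}
Let $h:C_n\to[-1,1]$ have degree at most $d$. Then $I(h)\leq4d^2$. Moreover, if $B_1,\ldots,B_k$ are subcubes with disjoint supports, then
\[
\sum_{j=1}^k\Big|\E_{B_j}h-\int h\,d\mu\Big|\leq4d^2.
\]
\end{lem}

\begin{proof}
Fix $x,y\in C_n$ and disjoint sets $Z_1,\ldots,Z_k$. Let $x^{(j)}$ agree with $y$ on $Z_j$ and with $x$ elsewhere. Given $J\subset[k]$, start from $x$ and, independently for each $j\in J$, copy $y$ on $Z_j$ with probability $p$.

The mean of $h$ at the resulting point is a polynomial $P(p)$ of degree at most $d$, bounded by $1$ on $[0,1]$. Markov's inequality for polynomials gives
\[
\Big|\sum_{j\in J}\big(h(x^{(j)})-h(x)\big)\Big|=|P'(0)|\leq2d^2.
\]
Separating the positive and the negative terms, we find $\sum_j|h(x^{(j)})-h(x)|\leq4d^2$.

For the first assertion, take singletons and $y=-x$, and average over $x$. For the second, take the supports of the $B_j$ and a point $y\in\bigcap_jB_j$, and average over $x$.
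\end{proof}

\begin{lem}\label{lem.bias}
There is a numerical constant $\kappa\geq1$ such that the following holds. Let $d\geq1$ and $\Lambda\geq8$, and let $h:C_n\to[-1,1]$ have degree at most $d$, with $\|h\|_2^2\geq d/\Lambda$. Put $m=\lceil\Lambda^{\kappa\sqrt d}\rceil$. Then some subcube $B$ of codimension at most $m$ satisfies $|\E_Bh|\geq1/(2m)$.
\end{lem}

\begin{proof}
Let $a=\|h\|_2^2$ and $L=\log m$. Note that $d\leq a\Lambda\leq\Lambda$. We bound the terms of \eqref{eq.functional} for $h$. The degree assumption, Jensen's inequality and Lemma \ref{lem.blocks} give
\[
\cE(h)\leq da,\qquad\cE_2(h)\leq d^2a,\qquad\int\eta(h^2)\,d\mu\leq a\log\Lambda,\qquad I(h)\leq4da\Lambda.
\]
Since $\eta(u^2)\leq2u^2\log\Lambda+2|u|/\Lambda$, we also have
\[
\sum_{i=1}^n\int(\partial_ih)^2\log\frac L{(\partial_ih)^2}\,d\mu\leq da\big(\log(L\Lambda^2)+4\big).
\]
For $\kappa$ large, Theorem \ref{thm.functional} thus gives $g=\sum_jc_j1_{B_j}$, of width $m$ and mass $ma$, with
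\[
\frac{\|h-g\|_2^2}a\leq C\Big(\frac{d\log L\,\big(\log(L\Lambda^2)+4\big)}{L^2}+\frac{d^2}{L^4}+\frac{\log\Lambda}L+\frac{\Lambda^2}{m^{1/16}}\Big).
\]
Here $L\geq\kappa\sqrt d\log\Lambda$ and $\log L\leq(2+\log2\kappa)\log\Lambda$. So the right-hand side tends to $0$ as $\kappa\to\infty$, uniformly in $d$ and $\Lambda$. Fix $\kappa$ so that it is at most $1/4$. Then
\[
\frac a2\leq\langle h,g\rangle\leq ma\,\max_j|\E_{B_j}h|.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm.poly}}
We may assume that $\sigma=\Var(f)>0$. Put
\[
\delta=\max_i\|\partial_if\|_2^2,\qquad h=\frac12\Big(f-\int f\,d\mu\Big),\qquad\Lambda=\frac{8d}\sigma,
\]
and let $m$ be as in Lemma \ref{lem.bias}. We construct subcubes $B_1,B_2,\ldots$ of codimension at most $m$, with disjoint supports, such that $|\E_{B_j}h|\geq1/(2m)$.

Suppose that $k\geq0$ of them have been found and that $km\delta\leq\sigma/2$. Let $Z$ be the union of their supports, and let $\bar h=\int h\,d\mu(x_Z)$. This function is bounded by $1$, has degree at most $d$, and satisfies
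\[
\|\bar h\|_2^2\geq\|h\|_2^2-\sum_{i\in Z}\|\partial_ih\|_2^2\geq\frac{\sigma-km\delta}4\geq\frac d\Lambda.
\]
Lemma \ref{lem.bias} gives a subcube $B_{k+1}$ with $|\E_{B_{k+1}}\bar h|\geq1/(2m)$. As $\bar h$ does not depend on $x_Z$, we may remove $Z$ from the support of $B_{k+1}$. After this, $\E_{B_{k+1}}\bar h=\E_{B_{k+1}}h$, as required.

The construction therefore reaches some $k>\sigma/(2m\delta)$. On the other hand, $h$ is centered, so Lemma \ref{lem.blocks} gives $k\leq8md^2$. Hence
\[
\delta\geq\frac\sigma{16m^2d^2},
\]
which implies \eqref{eq.poly}.

For the last assertion we follow \cite{AA}. Let $\delta_0=(\varepsilon/4d)^{C\sqrt d}$, with $C$ as in \eqref{eq.poly}. As long as the current restriction of $f$ has variance greater than $\varepsilon/2$, query the coordinate given by \eqref{eq.poly} for that restriction. By Lemma \ref{lem.step}, a query at a node of measure $\omega$ lowers the energy by at least $\omega\delta_0$. Since $\cE(f)\leq d$, the average number of queries is at most $d/\delta_0$.

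Cut the tree at depth $\lceil2d/(\delta_0\varepsilon)\rceil$ and label each leaf with the mean of $f$ on it. The leaves created by the cut have total measure at most $\varepsilon/2$, and the variance on each of them is at most $1$. On the other leaves, the variance is at most $\varepsilon/2$. The squared error is thus at most $\varepsilon$.\qed

\begin{rem}
The acceptance probability of a quantum algorithm making $q\geq1$ queries is a bounded polynomial of degree at most $2q$ \cite{BBCMW}. By Theorem \ref{thm.poly}, a classical algorithm can estimate it within $\varepsilon$, on all but a fraction $\varepsilon$ of the inputs, with $(2q/\varepsilon)^{C\sqrt q}$ queries. For other recent work relating Talagrand-type inequalities to quantum speedups, see \cite{Avg}.
\end{rem}

\section{Further comments and remarks}\label{five}

\subsection{The iterated logarithms}
A factor $(\log\log m)^2$ separates Theorem \ref{thm.main} from Proposition \ref{prop.optimal}, and we have not been able to remove it. One factor $\log\log m$ is the number $k$ of times the energy is halved in Proposition \ref{prop.decay}. The other is the number $r$ of levels in Proposition \ref{prop.entropy}. The latter is the same loss that separates the bound of \cite{KKLMS} from the entropy--influence conjecture of \cite{FK}.

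\begin{conjec}
For every Boolean $f$ and every $m\geq2$, there is a decision list $h$ of width $m$ such that $\mu(f\neq h)\leq CI(f)/(\log m)^2$.
\end{conjec}

\subsection{Higher orders}
The inequalities of \cite{Prz,HL} gain one logarithm for each order of differentiation. By Proposition \ref{prop.optimal}, a third logarithm in Theorem \ref{thm.main} would require a larger class of approximants. Fix $k$ and suppose that $I(f)\leq(\log n)^k$. Is $f$ close to a circuit of size $2^{n^{o(1)}}$ whose depth depends only on $k$? Theorem \ref{thm.main} gives a positive answer for $k<2$. Polynomial size cannot be expected, by \cite{HRST}.

\subsection{Other measures}
All the results above concern the uniform measure. The logarithmic Sobolev inequality is used in \eqref{eq.sandwich}, in Lemma \ref{lem.step} and in Proposition \ref{prop.entropy}, and its constant degenerates on a strongly biased cube. It would be interesting to know how the optimal width passes from Theorem \ref{thm.main} to the bound of \cite{FM} as the bias grows. One may also ask for a Gaussian version in terms of geometric influences.

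\begin{thebibliography}{99}

\bibitem{AA} S.~Aaronson and A.~Ambainis. The need for structure in quantum speedups. \emph{Theory Comput.} 10 (2014), 133--166.

\bibitem{AL} M.~Ajtai and N.~Linial. The influence of large coalitions. \emph{Combinatorica} 13 (1993), 129--145.

\bibitem{Avg} \emph{An average-case Talagrand inequality with applications to quantum speedups}. Preprint, arXiv:2612.10644, 2026.

\bibitem{BBCMW} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca and R.~de Wolf. Quantum lower bounds by polynomials. \emph{J. ACM} 48 (2001), 778--797.

\bibitem{BK} J.~Bourgain and G.~Kalai. Influences of variables and threshold intervals under group symmetries. \emph{Geom. Funct. Anal.} 7 (1997), 438--461.

\bibitem{DFKO} I.~Dinur, E.~Friedgut, G.~Kindler and R.~O'Donnell. On the Fourier tails of bounded functions over the discrete cube. \emph{Israel J. Math.} 160 (2007), 389--412.

\bibitem{FS} D.~Falik and A.~Samorodnitsky. Edge-isoperimetric inequalities and influences. \emph{Combin. Probab. Comput.} 16 (2007), 693--712.

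\bibitem{FHKL} Y.~Filmus, H.~Hatami, N.~Keller and N.~Lifshitz. On the sum of the $L_1$ influences of bounded functions. \emph{Israel J. Math.} 214 (2016), 167--192.

\bibitem{FM} Y.~Filmus and D.~Minzer. On the proof of Friedgut's DNF conjecture. Preprint, arXiv:2611.40054, 2026.

\bibitem{Fri} E.~Friedgut. Boolean functions with low average sensitivity depend on few coordinates. \emph{Combinatorica} 18 (1998), 27--35.

\bibitem{FK} E.~Friedgut and G.~Kalai. Every monotone graph property has a sharp threshold. \emph{Proc. Amer. Math. Soc.} 124 (1996), 2993--3002.

\bibitem{HL} G.~Han and P.~Li. High-order Talagrand and Eldan--Gross inequalities via Besov-type variance functionals. Preprint, arXiv:2606.14876, 2026.

\bibitem{Han} X.~Han. A new bound for the Fourier-entropy-influence conjecture. \emph{Combinatorica} 45 (2025).

\bibitem{HRST} J.~H{\aa}stad, B.~Rossman, R.~Servedio and L.-Y.~Tan. An average-case depth hierarchy theorem for Boolean circuits. \emph{J. ACM} 64 (2017).

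\bibitem{Hat} H.~Hatami. A structure theorem for Boolean functions with small total influences. \emph{Ann. of Math.} 176 (2012), 509--533.

\bibitem{Hir} I.~I.~Hirschman. A note on entropy. \emph{Amer. J. Math.} 79 (1957), 152--156.

\bibitem{KKL} J.~Kahn, G.~Kalai and N.~Linial. The influence of variables on Boolean functions. In \emph{Proc. 29th FOCS} (1988), 68--80.

\bibitem{KKLMS} E.~Kelman, G.~Kindler, N.~Lifshitz, D.~Minzer and M.~Safra. Towards a proof of the Fourier-entropy conjecture? \emph{Geom. Funct. Anal.} 30 (2020), 1097--1138.

\bibitem{LM} C.~Liu and B.~Meng. Bounded relative boundary implies narrow DNF approximation. Preprint, arXiv:2609.00240, 2026.

\bibitem{LZ} S.~Lovett and J.~Zhang. Fractional certificates for bounded functions. In \emph{Proc. 14th ITCS} (2023).

\bibitem{NS} N.~Nisan and M.~Szegedy. On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity} 4 (1994), 301--313.

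\bibitem{Odo} R.~O'Donnell. \emph{Analysis of Boolean functions}. Cambridge University Press, 2014.

\bibitem{OW} R.~O'Donnell and K.~Wimmer. Approximation by DNF: examples and counterexamples. In \emph{Proc. 34th ICALP} (2007), 195--206.

\bibitem{Ole} K.~Oleszkiewicz. Boolean functions with small second-order influences on the discrete cube. In \emph{High Dimensional Probability IX}, Birkh\"auser, 2023.

\bibitem{OAI} OpenAI. A sharp threshold bound for monotone graph properties. Preprint, github.com/openai/math, 2026.

\bibitem{Prz} T.~Przyby{\l}owski. KKL theorem for the influence of a set of variables. Preprint, arXiv:2404.00084, 2024.

\bibitem{Tal} M.~Talagrand. On Russo's approximate zero-one law. \emph{Ann. Probab.} 22 (1994), 1576--1587.

\bibitem{Tan} K.~Tanguy. Talagrand inequality at second order and application to Boolean analysis. \emph{J. Theoret. Probab.} 33 (2020), 692--714.

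\end{thebibliography}

\end{document}
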